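# TRANSIENT SIMULATION AT ALL HORIZONS VIA EMPIRICALLY BASED COUPLING

Claude

*Autonomous unpublished manuscript*

We strengthen the central limit theorem of Wong, Glynn, and Iglehart for their empirically based coupling estimator. For a single performance measure, we replace their second moment condition on the coupling cost by a first moment condition and remove their total variation hypothesis. Our main result is a central limit theorem, in the supremum norm, for the entire curve $t\mapsto Ef(X(t))$, $0\le t<\infty$. In discrete time with $f$ bounded, it requires only a coupling time of finite positive mean. Unbounded $f$ and continuous time are covered under a quantile condition and a path variation condition. For countable chains under the independent coupling, the finite mean is necessary if the result is to hold for all bounded $f$. In discrete time with $|f|\le1$, mean coupling time at most $\tau$, and budget $c$, the uniform error is $O_P(\sqrt{\tau\log\tau/c})$. For large $\tau$ and $c\ge\tau\log\tau$, this order is minimax optimal among algorithms that learn about the chain by sampling its transitions.

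## 1. INTRODUCTION

Consider a Markov process $X$ with initial distribution $\mu$ and stationary distribution $\pi$, a real function $f$ on its state space, and the transient mean curve $m(t)=Ef(X(t))$. Many performance measures are weighted integrals of this curve:

$$\alpha=E\beta,\qquad \beta=\int f(X(t))\,G(dt),\tag{1.1}$$

where $G$ is a measure on $[0,\infty)$ of finite mass $g$.

*Example 1:* A point mass at $t$ gives $m(t)$ itself.

*Example 2:* Lebesgue measure on $[0,t]$ gives the mean cost accumulated by time $t$.

*Example 3:* The weight $e^{-\gamma t}dt$ gives the mean discounted cost.

Glynn and Wong [10] coupled $X$ to a stationary version $X^*$ at a time $T$ and exploited the identity

$$\alpha=g\,\pi f+E\int_{[0,T)}[f(X(t))-f(X^*(t))]\,G(dt),\tag{1.2}$$

where $\pi f=\int f\,d\pi$. Wong, Glynn, and Iglehart [20] replaced the unknown $\pi$ by an approximation $\pi_c$ built from a preliminary run. Their main theorem is a central limit theorem (CLT) for one fixed $G$. It assumes a second moment for the cost of a coupled pair, a CLT for the preliminary run, and total variation convergence of $\pi_c$ to $\pi$. On a continuous state space, the last assumption usually rules out the occupation measure of the run.

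Later work on coupling has mostly addressed one expectation at a time. Glynn and Rhee [9] and Jacob, O'Leary, and Atchadé [14] construct unbiased estimators of $\pi f$. Douc, Jacob, Lee, and Vats [5] prove that such estimators have finite variance when the meeting time has a moment of order greater than two and $f$ has enough moments. They also launch coupled pairs from the states of a long run, in order to estimate variances. Kahalé [15] estimates $m(d)$ without bias, for one horizon $d$, at cost $O(d+\epsilon^{-2})$ for variance $\epsilon^2$, provided certain conditional variances decay fast enough. Azaïs, Henry, and Péchoux [1] prove CLTs for the occupation measure of a uniformly ergodic chain propagated a fixed number of steps.

We show that one run of the algorithm of [20] estimates the whole curve, and so all the quantities (1.1) at once, at rate $c^{-1/2}$. The difficulty is to control the occupation measure propagated through *every* time $t$. Empirical process theorems for mixing sequences, such as [7], require an entropy condition. We use the semigroup structure instead.

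Our contributions are:

1. the CLT of [20] under weaker hypotheses, which allow the occupation measure on any Polish space (Theorem 1);
2. a maximal inequality along the transition semigroup, and from it a CLT uniform over all horizons, under conditions that reduce to $0<ET<\infty$ in discrete time with $f$ bounded (Proposition 1 and Theorem 2);
3. a converse for countable chains under the independent coupling (Theorem 3);
4. a finite-budget bound and a matching minimax lower bound, in discrete time with $f$ bounded (Theorem 4).

Section 2 states the results, Section 3 applies them to two queues, and Section 4 contains the proofs.

## 2. DESCRIPTION OF THE ESTIMATOR AND MAIN RESULTS

The time set $\mathbb T$ is $[0,\infty)$ or $\{0,1,\dots\}$. In discrete time, $\int_a^b dt$ means a sum over $a\le t<b$. The process $X$ is time-homogeneous Markov on a Polish space $S$, with transition operators $P^t$ and right-continuous paths with left limits.

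As in [20], we are given a measurable family $(P_x:x\in S)$ of laws for a pair $(X_1,X_2)$. Under $P_x$, the process $X_1$ is a copy of $X$ started from $\mu$, and $X_2$ is a copy started from $x$. They meet at an a.s. finite time $T$ and agree from then on. Put $P^*=\int\pi(dx)P_x$, let $s\le\infty$ be the supremum of the support of $G$, and define

$$D(t)=f(X_1(t))-f(X_2(t)),\qquad R=\int D(t)\,G(dt),\qquad k(x)=gf(x)+E_xR .$$

We assume throughout that $\pi|f|<\infty$ and that the integrals defining the estimator exist a.s.

Fix $r\in(0,1)$ and split the budget $c$ into $c_1=rc$ (rounded up in discrete time) and $c_2=c-c_1$. The first stage runs $X$ from $\mu$ for $c_1$ time units and produces a probability $\pi_c$. Unless we say otherwise, this is the occupation measure

$$\pi_c(\cdot)=\frac1{c_1}\int_0^{c_1}I(X(u)\in\cdot)\,du .\tag{2.1}$$

The second stage generates conditionally i.i.d. pairs with law $\int\pi_c(dx)P_x$. The $i$th pair costs $\chi_i=2(T_i\wedge s)$, and $N$ is the number of pairs completed within the budget $c_2$. The estimator of [20] is

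$$\alpha(c)=g\,\pi_cf+\frac1N\sum_{i=1}^NR_i .$$

Such averages are taken to be zero if $N\in\{0,\infty\}$.

Let $g_2(x)=E_xR^2$ and $h_2(x)=E_x(T\wedge s)^2$. The hypotheses of [20] are:

A1. $g_2$ and $h_2$ are finite everywhere.

A2. $\sqrt{c_1}(\pi_ck-\alpha)\Rightarrow\sigma_1N(0,1)$.

A3. $\pi_c\to\pi$ a.s. in total variation.

A4–A5. $\pi_cg_2\to\pi g_2$ and $\pi_ch_2\to\pi h_2$ a.s., the limits being finite.

With $\lambda^{-1}=2E^*(T\wedge s)$ and $\sigma_2^2=\operatorname{var}^*R$, their conclusion is

$$\sqrt c\,(\alpha(c)-\alpha)\Rightarrow\sigma N(0,1),\qquad \sigma^2=\frac{\sigma_1^2}{r}+\frac{\sigma_2^2}{\lambda(1-r)} .\tag{2.2}$$

Our first result asks of the second stage only that its constants in (2.2) make sense.

**THEOREM 1:** *Suppose that $0<E^*(T\wedge s)<\infty$ and $E^*R^2<\infty$.*

(a) *With $\pi_c$ given by (2.1), $\sqrt c(\alpha(c)-\alpha)$ has a centered normal limit if and only if, for some $\sigma_1\ge0$,*

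$$c^{-1/2}\int_0^c[k(X^*(u))-\alpha]\,du\Rightarrow\sigma_1N(0,1).\tag{2.3}$$

*In that case (2.2) holds.*

(b) *Condition (2.3) holds whenever $\pi f^2<\infty$ and $\int t\,G(dt)<\infty$.*

(c) *For a general $\pi_c$, (2.2) holds if* A2 *holds and $\pi_c\phi\to\pi\phi$ in probability for each measurable $\phi$ with $0\le\phi(x)\le1+E_xR^2+E_x(T\wedge s)$. These conditions are implied by* A1–A5.

Note that $E^*R^2\le2E\beta^2+2g^2\pi f^2$. So, leaving aside the degenerate case $T\wedge s=0$ a.s., Examples 1 and 2 need only $E\beta^2<\infty$ and $\pi f^2<\infty$. Example 3 needs $E^*T<\infty$ in addition.

We turn to all horizons at once. From now on each pair is run until it meets, so that $\chi_i=2T_i$ and $\lambda^{-1}=2E^*T$. Define

$$m_c(t)=\pi_cf+\frac1N\sum_{i=1}^ND_i(t),\qquad t\in\mathbb T .$$

This curve is constant beyond the largest $T_i$, and $\int m_c\,dG$ is the corresponding estimator of (1.1). Write $\|\cdot\|$ for the supremum norm on $\mathbb T$. Then $\|m_c-m\|$ is the largest error over all $G$ of unit mass.

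Let $p(t)=P^*(T>t)$. For $\phi:S\to\mathbb R$ put

$$Q_\phi(u)=\inf\{x\ge0:\pi(|\phi|>x)\le u\},\qquad \rho_\phi(t)=\int_0^{p(t)}Q_\phi(u)^2du,\qquad \Lambda(\phi)=\int_0^\infty\rho_\phi(t)\,dt .$$

Integrals of quantile functions are always Lebesgue integrals. Let $W_j$ be $|D(j)|$ plus the total variation of $D$ on $[j,j+1)$. In discrete time, $W_j=|D(j)|$. Our assumptions are:

B1. $0<E^*T<\infty$.

B2. $\pi f^2<\infty$ and $\Lambda(f)<\infty$.

B3. From every initial state, $f(X(\cdot))$ is a.s. right-continuous with left limits, and $\sum_{j\ge0}E^*W_j^2<\infty$.

B2 is the condition of Doukhan, Massart, and Rio [6] for the CLT for a *single* time average, with $p$ in place of the mixing coefficient. Our key estimate says that taking a supremum over the whole semigroup costs only a constant factor.

Let $\mathbb T_0$ be the set of dyadic rationals in $\mathbb T$, and let

$$\Sigma_\phi(t)=\int_0^c[P^t\phi(X^*(u))-\pi\phi]\,du ,$$

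with $c$ an integer in discrete time. The letter $K$ denotes a universal constant, which may change from line to line.

**PROPOSITION 1:** *Under* B2, *for every $c>0$,*

$$E\sup_{t\in\mathbb T_0}|\Sigma_f(t)|\le K\sqrt{c\,\Lambda(f)} .$$

**THEOREM 2:** *Under* B1–B3,

$$\sqrt c\,(m_c-m)\Rightarrow Z=\frac{Z_1}{\sqrt r}+\frac{Z_2}{\sqrt{\lambda(1-r)}}\qquad\text{in }\ell^\infty(\mathbb T).$$

*Here $Z_1$ and $Z_2$ are independent, tight, centered Gaussian processes. The covariance of $Z_1(t)$ and $Z_1(t')$ is the time-average covariance constant of $f-P^tf$ and $f-P^{t'}f$ along $X^*$. The covariance function of $Z_2$ is that of $D$ under $P^*$.*

Weak convergence in $\ell^\infty(\mathbb T)$ is understood as in [19]. By continuous mapping, $\sqrt c\int(m_c-m)\,dG\Rightarrow\int Z\,dG$ as a process indexed by all probability measures $G$. The hypotheses can be checked as follows.

**PROPOSITION 2:** *Assume* B1.

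(a) *If $f$ is bounded, then* B2 *and* B3 *hold in discrete time. They also hold for a continuous-time chain with bounded jump rates under the independent coupling.*

(b) B2 *holds if $E^*T^\kappa<\infty$ and $\pi|f|^{2\kappa/(\kappa-1)}<\infty$ for some $\kappa>1$.*

(c) *In discrete time,* B2 *implies* B3 *if $\mu\le C\pi$ for some constant $C$.*

In continuous time, B3 is meant for discrete-event models. It excludes typical diffusions, although Theorem 1 still applies to them.

The first moment in B1 cannot be relaxed.

**THEOREM 3:** *Let $X$ be an irreducible, aperiodic, positive recurrent discrete-time chain on a countable space with at least two states. Start it at a state $a$ and use the independent coupling. The following are equivalent:*

(i) $E^*T<\infty$;

(ii) *for every bounded $f$, $\sqrt c(m_c-m)$ converges in $\ell^\infty(\mathbb T)$ to a tight Gaussian limit;*

(iii) *for $f=I_{\{a\}}$, $\sqrt c\|m_c-m\|$ is bounded in probability.*

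Next we determine how the error depends on the mean coupling time. A *sampling algorithm* with budget $c$ knows $S$, $\mu$, and $f$, but not the transition matrix. It may, $c$ times, choose a state and observe an independent transition from it. Its choices may be adaptive and randomized. With the independent coupling, $m_c$ is such an algorithm.

**THEOREM 4:** *Let time be discrete.*

(a) *Suppose that $|f|\le1$, $E^*T\le\tau$ with $\tau\ge2$, $r=1/2$, and $c$ is even. Then for all $\epsilon\in(0,1)$,*

$$P\left(\|m_c-m\|>\frac K\epsilon\sqrt{\frac{\tau\log\tau}{c}}\right)\le\epsilon .$$

(b) *There is a universal $\tau_0$ with the following property. For all integers $\tau\ge\tau_0$ and $c\ge\tau\log\tau$, and every sampling algorithm $\hat m$, there are a finite chain with $T\le\tau$ under the independent coupling and a function $0\le f\le1$ such that*

$$P\left(\|\hat m-m\|\ge\frac1{16}\sqrt{\frac{\tau\log\tau}{c}}\right)\ge\frac12 .$$

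Finally, Theorem 2 yields a confidence band, by a device in the spirit of Hartigan [13]. Make $q\ge2$ independent runs $m^{(1)},\dots,m^{(q)}$, each with budget $c/q$, and let $\bar m$ be their average. Let $O$ be a $q\times q$ orthogonal matrix with constant first row, and put $\Delta_j=q^{-1/2}\|\sum_iO_{ji}m^{(i)}\|$.

**COROLLARY 1:** *Under* B1–B3, *if $Z$ is not identically zero, then*

$$P\Big(|\bar m(t)-m(t)|\le\max_{2\le j\le q}\Delta_j\ \text{ for all }t\in\mathbb T\Big)\to1-\frac1q .$$

Twenty runs thus give an asymptotically exact 95% band for the whole curve.

## 3. TWO QUEUEING MODELS

The illustrations in this section are analytical; we report no simulations.

The first model is the waiting time sequence of a stable $M/G/1$ queue started empty, with both copies driven by the same inputs. Here $T$ is the time at which $X_2$ reaches zero. Wald's identity bounds $E_xT$ below by a positive multiple of $x$. If the service times have a finite moment of order $\kappa\ge1$, then $E_1T^\kappa<\infty$ [12, Ch. 3], and subadditivity gives $E_xT^\kappa\le\lceil x\rceil^\kappa E_1T^\kappa$. Also, $\pi$ has a finite moment of order $\kappa$ exactly when the service times have one of order $\kappa+1$ [16].

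Hence B1 holds exactly when the service times have finite variance. Theorem 2 then covers the delay probabilities $P(X(n)>y)$ for all $n$ simultaneously. In contrast, A3 fails for (2.1), because $\pi$ has a density on $(0,\infty)$. If the third moment of the service times is infinite, then $\pi h_2=\infty$ in Example 3, whatever $\pi_c$ is used.

For $f(x)=x$, four moments of the service times suffice. Proposition 2(b) applies with $\kappa=3$, and B3 follows from $\sum_jD(j)^2\le TX_2(0)^2$.

The second model is the $M/M/\infty$ queue-length process started empty, with arrival rate $a$, service rate 1, and $f(x)=x$. Let $X_2$ be $X_1$ plus the surviving initial customers. Under $P^*$, $-D(t)$ is Poisson with mean $ae^{-t}$, so $p(t)=1-\exp(-ae^{-t})$. Since $W_j\le2|D(j)|$, B1–B3 hold. Moreover $(f-P^tf)(x)=(1-e^{-t})(x-a)$, and therefore

$$\operatorname{cov}(Z(t),Z(t'))=\frac{2a}{r}(1-e^{-t})(1-e^{-t'})+\frac{2aE^*T}{1-r}\,e^{-\max(t,t')} .$$

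## 4. PROOFS

Under $P^*$, the process $X_2$ is stationary and $X_1$ is independent of $X_2(0)$. Thus, for measurable sets $A$ and $A'$,

$$\operatorname{cov}\big(I_A(X^*(0)),I_{A'}(X^*(t))\big)=E^*\big[(I_A(X_2(0))-\pi(A))\,(I_{A'}(X_2(t))-I_{A'}(X_1(t)))\big],$$

which is at most $p(t)$ in absolute value. By the Markov property, $X^*$ is therefore mixing, and so ergodic under every nonzero shift.

Rio's inequality [18] bounds the absolute covariance of two variables with strong mixing coefficient $a$ by twice the integral, over $(0,2a)$, of the product of their quantile functions. For $\phi,\psi\in L^2(\pi)$ it gives

$$|\operatorname{cov}(\phi(X^*(0)),\psi(X^*(t)))|\le4\int_0^{p(t)}Q_\phi Q_\psi\le4\sqrt{\rho_\phi(t)\rho_\psi(t)} .\tag{4.1}$$

Put $n_c=\lfloor\lambda(1-r)c\rfloor$ and $\tilde E=\int\pi_c(dx)E_x$. Call a functional $\xi$ of a pair *regular* if $E^*|\xi|<\infty$ and $\tilde E\xi'\to E^*\xi'$ in probability for every functional $\xi'$ with $|\xi'|\le1+|\xi|$.

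**LEMMA 1:** *Let $\pi_c$ be arbitrary.*

(a) *If $\xi\ge0$ is regular and $n=n(c)\to\infty$, then $n^{-1}\sum_{i\le n}\xi_i\to E^*\xi$ in probability.*

(b) *If $\xi^2$ is regular and $N'/n_c\to1$ in probability, then*

$$\frac{\sqrt{n_c}}{N'}\sum_{i\le N'}(\xi_i-\tilde E\xi)=\Xi_c+o_P(1),\qquad \Xi_c=\frac1{\sqrt{n_c}}\sum_{i\le n_c}(\xi_i-\tilde E\xi).$$

*Given the first stage, the conditional characteristic function of $\Xi_c$ converges in probability to that of $N(0,\operatorname{var}^*\xi)$.*

**PROOF:** Condition on the first stage. For (a), apply Chebyshev's inequality to $\xi\wedge A$ and Markov's inequality to $(\xi-A)^+$. Let $c\to\infty$ and then $A\to\infty$.

For (b), the conditional variance tends to $\operatorname{var}^*\xi$. Also $\tilde E[\xi^2;|\xi|>A]\to E^*[\xi^2;|\xi|>A]$ for each $A$, so Lindeberg's condition holds in probability. The Lindeberg–Feller theorem, applied along a.s. convergent subsequences, gives the last assertion.

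By Kolmogorov's inequality, the conditional probability that the centered partial sums move by more than $\epsilon\sqrt{n_c}$ within $\delta n_c$ steps of $n_c$ is at most $2\delta\epsilon^{-2}\tilde E\xi^2$. This permits the replacement of $N'$ by $n_c$, as in [20]. ■

To handle the start from $\mu$, we couple the whole algorithm to a stationary one. Take $(X,X^*)$ with law $P^*$ and meeting time $T_0$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $\mathbb T\cap[0,c_1)$, independently of $(X,X^*)$. Given these variables, draw independent *starred* pairs with laws $P_{X^*(U_i)}$. Let the $i$th actual pair equal the starred one if $U_i\ge T_0$, and otherwise draw it independently from $P_{X(U_i)}$. The actual pairs then have the law prescribed by (2.1).

Let $\pi_c^*$ be the occupation measure of $X^*$. In connection with starred pairs, $\tilde E$ is formed from $\pi_c^*$. By the ergodic theorem, every $P^*$-integrable functional is then regular.

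**LEMMA 2:** *If $\xi$ is $P_x$-a.s. finite for every $x$, then for each $\theta>0$,*

$$\sum_{i\le\theta c}(|\xi_i|+|\xi_i^*|)\,I(U_i<T_0)=O_P(1).$$

**PROOF:** Condition on $(X,X^*)$ and take $c_1\ge T_0$. The number of indices with $U_i<T_0$ is binomial, with mean at most $\theta T_0/r$. The corresponding terms are i.i.d. and finite, and their law does not depend on $c$. The sum is thus conditionally tight, and hence tight. ■

**PROOF OF THEOREM 1:** (a) By Lemma 1(a) for the starred pairs and Lemma 2, $c^{-1}\sum_{i\le\theta c}\chi_i\to\theta/\lambda$ in probability for every $\theta>0$. Hence $N/n_c\to1$ in probability. Also $\pi_cf-\pi_c^*f=O_P(1/c)$. Lemmas 2 and 1(b), with $\xi=R$, now give

$$\sqrt c(\alpha(c)-\alpha)=\sqrt c(\pi_c^*k-\alpha)+\sqrt{c/n_c}\;\Xi_c+o_P(1).$$

Conditioning on $X^*$, we obtain

$$Ee^{i\theta\sqrt c(\alpha(c)-\alpha)}=Ee^{i\theta\sqrt c(\pi_c^*k-\alpha)}\,\exp\Big(-\frac{\theta^2\sigma_2^2}{2\lambda(1-r)}\Big)+o(1).\tag{4.2}$$

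Both directions of (a) follow.

(b) We use the martingale decomposition of Gordin and Lifšic [11]. Put

$$h=\int(f-P^tf)\,G(dt),\qquad V=\int\!\!\int_0^tP^uf\,du\,G(dt).$$

Both functions lie in $L^2(\pi)$, and $k-\alpha=h$ $\pi$-a.e. The semigroup property gives $V-P^vV=\int_0^vP^uh\,du$. Therefore

$$V(X^*(v))-V(X^*(0))+\int_0^vh(X^*(u))\,du$$

is a square-integrable martingale in $v$ with stationary ergodic increments. Such martingales satisfy the CLT along integer times [2, Thm. 23.1]. The boundary terms and the final fractional interval are bounded in $L^2$, so (2.3) follows.

(c) The hypothesis makes $\chi$ and $R^2$ regular for the actual pairs. Lemma 1 then gives (4.2) with $\pi_c$ in place of $\pi_c^*$, and A2 gives (2.2).

Finally, assume A1–A5. The functions $\phi$ in question satisfy $\phi\le F=2+g_2+h_2$. By A3 and truncation, $\liminf\pi_c\psi\ge\pi\psi$ for all $\psi\ge0$. Apply this to $\phi$ and to $F-\phi$. Since $\pi_cF\to\pi F<\infty$, we get $\pi_c\phi\to\pi\phi$. ■

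For $\phi\in L^2(\pi)$, let $e_\phi(t)=\pi[(P^t\phi-\pi\phi)^2]$, which is nonincreasing in $t$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms.

**LEMMA 3:** *For $a<b$ in $\mathbb T_0$,*

$$\Big\|\sup_{t\in[a,b]\cap\mathbb T_0}|\Sigma_\phi(t)-\Sigma_\phi(a)|\Big\|_2\le2(b-a)\sqrt{e_\phi(a)}+\sqrt{c(b-a)(e_\phi(a)-e_\phi(b))} .$$

*If $b-a\le c$, the right side is at most $3\sqrt{c(b-a)e_\phi(a)}$.*

**PROOF:** First let time be discrete, with $c=n$ and one-step operator $P$. For $V\in L^2(\pi)$,

$$\sum_{i=0}^{n-1}(V-PV)(X^*(i))=V(X^*(0))-V(X^*(n))+\sum_{i=1}^nd_i,\tag{4.3}$$

where the $d_i=V(X^*(i))-PV(X^*(i-1))$ are martingale differences of variance $\pi[V^2-(PV)^2]$. Taking $V=P^t\phi-\pi\phi$ gives

$$\|\Sigma_\phi(t)-\Sigma_\phi(t+1)\|_2\le2\sqrt{e_\phi(t)}+\sqrt{n(e_\phi(t)-e_\phi(t+1))} .$$

Sum over $a\le t<b$ and use the Cauchy–Schwarz inequality.

In continuous time, $u\mapsto\psi(X^*(u))$ is $L^2$-continuous for every $\psi\in L^2(\pi)$. For bounded continuous $\psi$ this follows from right-continuity and stationarity, and such $\psi$ are dense. Hence

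$$\delta\sum_{0\le i<\lceil c/\delta\rceil}\psi(X^*(i\delta))\to\int_0^c\psi(X^*(u))\,du\quad\text{in }L^2\text{ as }\delta=2^{-j}\to0.\tag{4.4}$$

Apply the discrete result to the $\delta$-skeleton and pass to the limit on a finite subset of $\mathbb T_0$. Monotone convergence completes the proof. ■

**PROOF OF PROPOSITION 1:** We have

$$\rho_\phi(t)=\sup\{\pi(w\phi^2):0\le w\le1,\ \pi w\le p(t)\}.$$

So $\sqrt{\rho_\phi(t)}$ is a seminorm in $\phi$ and is increasing in $|\phi|$. Each $P^u$ contracts it. Indeed, $(P^u\phi)^2\le P^u(\phi^2)$, and the measure $(w\pi)P^u$ is dominated by $\pi$ and has mass $\pi w$.

Write $Q,\rho,\Lambda,e$ for the quantities attached to $f$. From (4.1),

$$\|\Sigma_\phi(0)\|_2^2\le8c\Lambda(\phi),\qquad e(t)\le4\rho(t),\qquad \pi|P^tf-\pi f|\le4\int_0^{p(t)}Q .\tag{4.5}$$

For the last two bounds, take $\psi=f$, with $\phi=P^tf$ and $\phi=\operatorname{sign}(P^tf-\pi f)$ respectively.

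Let time be discrete, with $c=n$. If $\Lambda=0$, then $e(0)=0$ and there is nothing to prove. Otherwise set $B=\sqrt{n\Lambda}$, and let $L$ be the least integer $\ell\ge1$ such that $\ell=n$ or $\ell\,Q(p(\ell))>B$. Linking a truncation level to a time scale in this way is an idea from [6].

*Step 1: short horizons, large values of $f$.* By (4.5), $\|\Sigma_f(0)\|_2\le\sqrt8B$. If $L=1$, go to Step 3. Otherwise put $M=Q(p(L-1))$, so that $(L-1)M\le B$. Write $f=f'+f''$ with $f'=fI(|f|\le M)$.

Since $\pi(|f|>M)\le p(L-1)$, we have $\pi[(f'')^2]\le\rho(L-1)\le\Lambda/L$. Lemma 3 gives

$$\Big\|\max_{t<L}|\Sigma_{f''}(t)-\Sigma_{f''}(0)|\Big\|_2\le3B .$$

*Step 2: short horizons, small values of $f$.* Fix $0\le a<b\le L-1$ and set

$$V=\sum_{u=a}^{b-1}P^uf',\qquad h=V-PV=P^af'-P^bf',\qquad w=V^2-(PV)^2=h\,(V+PV).$$

Let $v=(b-a)M$. Then $|V|\le v\le B$, $\rho_h\le4\rho$, and $\Lambda(w)\le16v^2\Lambda$. Let $d_i$ be as in (4.3). Since $\pi h=0$, (4.1) gives $|\pi(hP^uf')|\le8\rho(u)$, and so

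$$\theta:=Ed_1^2=\pi w\le16\sum_{u=a}^{b-1}\rho(u).$$

Squaring the relation $V(X^*(i))=PV(X^*(i-1))+d_i$ and summing, we find

$$\sum_{i=1}^nd_i^2=V(X^*(n))^2-V(X^*(0))^2+\sum_{i=0}^{n-1}w(X^*(i))-2\sum_{i=1}^nPV(X^*(i-1))\,d_i .$$

The last sum has orthogonal terms. Applying (4.5) to $w$,

$$\Big\|\sum d_i^2\Big\|_2\le v^2+n\theta+12vB+2v\sqrt{n\theta}\le2n\theta+14vB .$$

Burkholder's inequality states that $E(\sum d_i)^4\le KE(\sum d_i^2)^2$. Together with (4.3), it yields

$$E|\Sigma_{f'}(a)-\Sigma_{f'}(b)|^4\le K\Big(\sum_{u=a}^{b-1}\big[n\rho(u)+MB\big]\Big)^2 .$$

Billingsley's inequality [2, Thm. 12.2] says the following. If $E|y_b-y_a|^4\le(\sum_{a\le u<b}z_u)^2$ for all $a<b$, with $z_u\ge0$, then $P(\max_t|y_t-y_0|\ge x)\le Kx^{-4}(\sum_uz_u)^2$. In our case the brackets sum to at most $n\Lambda+(L-1)MB\le2B^2$. Hence

$$E\max_{t<L}|\Sigma_{f'}(t)-\Sigma_{f'}(0)|\le KB .$$

*Step 3: long horizons.* Let $t_{-1}=0$, $t_0=L$, and $t_{j+1}=t_j+\min(t_j,n)$ for $j\ge0$. Each gap is at most twice the preceding one, and $\rho$ is nonincreasing. Thus

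$$\sum_{j\ge0}(t_{j+1}-t_j)\,e(t_j)\le8\sum_{j\ge0}(t_j-t_{j-1})\rho(t_j)\le8\Lambda .$$

By Lemma 3,

$$\sum_{j\ge0}E\max_{t_j\le t\le t_{j+1}}|\Sigma_f(t)-\Sigma_f(t_j)|^2\le72B^2 .$$

It remains to bound $\Sigma_f$ at the points $t_j$. If $t_j\ge n$, then $E\Sigma_f(t_j)^2\le n^2e(t_j)=n(t_{j+1}-t_j)e(t_j)$. These terms sum to at most $8B^2$.

If $t_j<n$, then $t_j=2^jL$ and $L<n$. The definition of $L$ gives $Q>B/L$ on $(0,p(t_j))$. Using (4.5) and $\rho(t_j)\le\Lambda/t_j$,

$$E|\Sigma_f(t_j)|\le4n\int_0^{p(t_j)}Q\le\frac{4nL}{B}\,\rho(t_j)\le4B\,2^{-j} .$$

These terms sum to at most $8B$. The three steps prove the proposition in discrete time.

In continuous time, apply this argument to the $\delta$-skeleton, which satisfies (4.1) with $p(i\delta)$ at lag $i$. Its constant $\Lambda_\delta=\sum_{i\ge0}\rho(i\delta)$ obeys $\delta\Lambda_\delta\le\delta\pi f^2+\Lambda$. Now use (4.4) on finite subsets of $\mathbb T_0$, followed by monotone convergence. ■

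The next estimate belongs to the standard theory of monotone processes; compare [19, Sec. 2.11]. Below, the $\varepsilon_i$ are independent symmetric signs.

**LEMMA 4:** *Let $y_1,\dots,y_n$ be right-continuous functions on $[a,b)$, and let $w_i$ be $|y_i(a)|$ plus the total variation of $y_i$. Then*

$$E\sup_t\Big|\sum\varepsilon_iy_i(t)\Big|^2\le4\sum w_i^2,\qquad E\sup_t\Big|\sum\varepsilon_iy_i(t)\Big|^4\le10\Big(\sum w_i^2\Big)^2 .$$

**PROOF:** We may assume that the $w_i$ are finite. The Jordan decomposition gives $y_i(t)=w_iE[s_iI(\zeta_i\le t)]$ for some random sign $s_i$ and time $\zeta_i$. By Jensen's inequality, it suffices to treat fixed $s_i$ and $\zeta_i$. The supremum is then at most the largest absolute partial sum of the $\varepsilon_is_iw_i$, taken in order of increasing $\zeta_i$. Apply Doob's inequality, noting that $3(4/3)^4<10$. ■

**PROOF OF THEOREM 2:** Since $\|D\|^2\le\sum_jW_j^2$, we have $E^*\|D\|^2<\infty$. Hence $m=\pi f+E^*D$ is bounded and right-continuous, and so a.s. are

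$$Y_c=\sqrt{c_1}\,(\pi_c^*f+\tilde ED-m),\qquad H_c=\frac1{\sqrt{n_c}}\sum_{i\le n_c}(D_i^*-\tilde ED).$$

Suprema over half-open intervals may therefore be taken over $\mathbb T_0$.

For $\pi$-a.e. $x$ we have $E_xD(t)=m(t)-P^tf(x)$. So, with $\Sigma_f$ computed for run length $c_1$, a.s.

$$Y_c(t)=c_1^{-1/2}\big(\Sigma_f(0)-\Sigma_f(t)\big),\qquad t\in\mathbb T_0 .\tag{4.6}$$

Symmetrize conditionally on $X^*$ [19, Lemma 2.3.1] and apply Lemma 4 on each $[j,j+1)$. Each starred pair has unconditional law $P^*$, so for integers $L\ge0$,

$$E\sup_{t\ge L}\Big|\sum_{i\le n}(D_i^*(t)-\tilde ED(t))\Big|^2\le16n\sum_{j\ge L}E^*W_j^2 .\tag{4.7}$$

As before, $N/n_c\to1$ in probability. By (4.7) with $L=0$ and Doob's inequality, the largest change in norm of the centered partial sums within $\delta n_c$ steps of $n_c$ has second moment $O(\delta n_c)$. By B3 and the finiteness of $T$, Lemma 2 applies to $\xi=\|D\|$. Consequently, in the supremum norm,

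$$\sqrt c(m_c-m)=\sqrt{c/c_1}\;Y_c+\sqrt{c/n_c}\;H_c+o_P(1).\tag{4.8}$$

The proof of Theorem 1(b), applied to finitely supported signed $G$, gives the finite-dimensional convergence of $Y_c$. Lemma 1(b), applied to linear combinations of values of $D$, gives that of $H_c$ conditionally on $X^*$. Thus the finite-dimensional laws converge jointly to those of independent $Z_1$ and $Z_2$.

By [19, Thms. 1.5.4 and 1.5.6], it remains to check one condition for each of the two processes. For every $\epsilon>0$, there must be a finite partition of $\mathbb T$ such that, for large $c$, the largest oscillation on a cell exceeds $\epsilon$ with probability less than $\epsilon$.

*The cell $[L,\infty)$.* For $H_c$, use (4.7) with $L$ large. For $Y_c$, let $\phi=P^Lf-\pi f$, so that $\Sigma_f(L+t)=\Sigma_\phi(t)$. By (4.6) and Proposition 1,

$$E\sup_{t\ge L}|Y_c(t)-Y_c(L)|\le K\sqrt{\Lambda(\phi)} .$$

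Now $\rho_\phi(t)\le\min\{e_f(L),\,2\rho_f(t)+2(\pi f)^2p(t)\}$ and $e_f(L)\le4\rho_f(L)\to0$. By B1, B2, and dominated convergence, $\Lambda(\phi)\to0$ as $L\to\infty$.

*Cells in $[0,L)$.* In discrete time, take singletons. In continuous time, first divide $[0,L)$ into intervals of dyadic length $\delta$. Squaring the bound of Lemma 3 and summing over the intervals gives

$$E\max_{[a,b)}\,\sup_{t\in[a,b)}|Y_c(t)-Y_c(a)|^2\le2\delta\,e_f(0)\,(1+4L/c_1).$$

This settles $Y_c$.

For $H_c$, let $w(I)$ be the variation of $D$ on $I=[a,b)$, that is, the mass that its variation measure gives to $(a,b)$. We have $w([0,L))\le2\sum_{j<L}W_j$, which is square-integrable. Fix $\eta>0$. By dominated convergence, for each $t$ the second moments of $w([t,t+\delta))$ and $w([t-\delta,t))$ vanish as $\delta\to0$. Compactness then provides a finite partition of $[0,L)$ into intervals $I=[a_I,b_I)$ with $E^*w(I)^2\le\eta$.

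Symmetrization and the fourth moment bound of Lemma 4 give

$$E\max_I\sup_{t\in I}|H_c(t)-H_c(a_I)|\le2E\Big[10\sum_I\Big(\frac1{n_c}\sum_{i\le n_c}w_i^*(I)^2\Big)^2\Big]^{1/4} .$$

By Lemma 1(a), each inner average converges in probability to $E^*w(I)^2$. It is nonnegative and has that mean, so it also converges in $L^1$. The limit superior of the right side is therefore at most $2[10\eta E^*w([0,L))^2]^{1/4}$, which tends to zero with $\eta$.

Thus $(Y_c,H_c)\Rightarrow(Z_1,Z_2)$, and (4.8) completes the proof. ■

**PROOF OF PROPOSITION 2:** (a) Suppose that $|f|\le1$. Then $\Lambda(f)\le E^*T$. In discrete time, $\sum_jW_j^2\le4T$. In the continuous-time case, $W_j\le2(1+J_j)I(T>j)$, where $J_j$ counts the jumps of the two independent copies in $(j,j+1)$. Given the past at time $j$, this count is dominated by a Poisson variable of fixed mean. Finally, $\sum_jp(j)\le1+E^*T$.

(b) By Fubini's theorem, $\Lambda(f)=\int_0^1Q_TQ_f^2$, where $Q_T$ is the upper quantile function of $T$ under $P^*$. Apply Hölder's inequality.

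(c) Necessarily $C\ge1$. The measure $P^*(X_1(j)\in\cdot,\,T>j)$ is dominated by $C\pi$ and has mass $p(j)$. The variational formula for $\rho_f$ gives $E^*[f(X_1(j))^2;T>j]\le C\rho_f(j)$. The same bound holds for $X_2$ with $C=1$. Hence $\sum_jE^*W_j^2\le2(C+1)\Lambda(f)$. ■

**PROOF OF THEOREM 3:** Theorem 2 and Proposition 2(a) show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Letting $t\to\infty$ gives $|\pi_cf-\pi f|\le\|m_c-m\|$. So, if $\nu_n$ counts the visits to $a$ before time $n$, then $(\nu_n-n\pi(a))/\sqrt n$ is tight. Let $\zeta_1,\zeta_2,\dots$ be the times between visits. Since $\zeta_1+\dots+\zeta_j<n$ exactly when $\nu_n>j$, the sequence $j^{-1/2}\sum_{i\le j}(\zeta_i-1/\pi(a))$ is also tight.

Let $\zeta_i'$ be the symmetrization of $\zeta_i$. By symmetry,

$$P\Big(\sum_{i\le j}\zeta_i'>x\sqrt j\Big)\ge\frac12P\Big(\sum_{i\le j}\zeta_i'I(|\zeta_i'|\le A)>x\sqrt j\Big).$$

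If $E\zeta_1^2$ were infinite, the right side would tend to $1/4$ for every $x$, on letting $j\to\infty$ and then $A\to\infty$. This contradicts tightness, so $E\zeta_1^2<\infty$.

The hitting time of $a$ from $\pi$ then has finite mean $\pi(a)E[\zeta_1(\zeta_1-1)]/2$. Two independent discrete renewal processes, with a common aperiodic lifetime law of finite mean and with delays of finite mean, have a first common epoch of finite mean [17, Ch. II, Thm. 4.2]. Since $T$ is at most the first common visit to $a$, (i) follows. ■

**PROOF OF THEOREM 4:** (a) We first show that

$$E\Big\|\sum_{i\le n}(D_i^*-\tilde ED)\Big\|^2\le Kn\log\tau .\tag{4.9}$$

The logarithmic weighting of coordinates used here is familiar from bounds such as those of [4]. Let $J=\sum_{i\le n}\log(1+T_i^*)$. For each $t$,

$$\sum_iD_i^*(t)^2\le4\,\#\{i:T_i^*>t\}\le\frac{4J}{\log(t+2)} .$$

Given the pairs, Hoeffding's inequality bounds the probability that $\|\sum\varepsilon_iD_i^*\|>y\sqrt J$ by $2\sum_t(t+2)^{-y^2/8}$. The conditional second moment of this norm is therefore at most $KJ$. Since $EJ\le n\log(1+\tau)$, symmetrization gives (4.9).

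Put $\Delta=\epsilon^{-1}\sqrt{\tau\log\tau/c}$. It suffices to prove $P(\|m_c-m\|>K\Delta)\le K\epsilon$, because $\epsilon$ can then be rescaled. The error never exceeds 4, so we may assume that $\epsilon c\ge\tau$.

Take $n=\lceil\epsilon c/\tau\rceil\le2\epsilon c/\tau$. We have $P(U_1<T_0)\le2\tau/c$, and so

$$P(N<n)\le nP(U_1<T_0)+P\Big(\sum_{i\le n}2T_i^*>c/2\Big)\le\frac{6n\tau}{c}\le12\epsilon .$$

On $\{N\ge n\}$,

$$\|m_c-m\|\le\frac{2T_0}{c_1}+4\sup_{j\ge1}\frac1j\sum_{i\le j}I(U_i<T_0)+\frac{\|Y_c\|}{\sqrt{c_1}}+\sup_{j\ge n}\Big\|\frac1j\sum_{i\le j}D_i^*-\tilde ED\Big\| .$$

This also holds if $N=\infty$, since then only finitely many $D_i$ are nonzero.

By Markov's inequality and the maximal inequality for reverse martingales, each of the first two terms exceeds $\tau/(\epsilon c)\le K\Delta$ with probability at most $K\epsilon$. The third has mean at most $K\sqrt{\tau/c}$, by (4.6), Proposition 1, and $\Lambda(f)\le\tau$. Given $X^*$, the norms in the fourth term form a reverse submartingale. By (4.9), that term exceeds $\Delta$ with probability at most $K\log\tau/(n\Delta^2)\le K\epsilon$.

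(b) We embed the problem of learning many noisy bits, whose logarithmic cost goes back to Feige, Raghavan, Peleg, and Upfal [8]. Let $\ell=\tau-1$ and $\eta^2=\ell\log\tau/(128c)$. Then

$$\tfrac1{16}\sqrt{\tau\log\tau/c}\le\eta\le\tfrac14 .$$

For $\omega\in\{-1,1\}^\ell$, consider a chain that starts at a fixed state, passes through the layers $\{(j,0),(j,1)\}$ at times $j=1,\dots,\ell$, and then enters a single absorbing state. From any state of the preceding layer, it enters $(j,1)$ with probability $\frac12+\eta\omega_j$. Let $f(j,y)=y$, with $f=0$ elsewhere. Then $T\le\tau$ and $m(j)=\frac12+\eta\omega_j$. An estimate with uniform error less than $\eta$ determines $\omega$.

Give $\omega$ the uniform prior. Let $A_j$ be the number of observed entries into $(j,1)$ minus the number into $(j,0)$, and let $\gamma=\log\frac{1+2\eta}{1-2\eta}\le8\eta$. The likelihood factorizes, so the $\omega_j$ are independent a posteriori, with log-odds $\gamma A_j$.

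Each observation raises the mean of $\sum_j\omega_jA_j$ by at most $2\eta$. Therefore

$$\sum_jE[A_j\tanh(\gamma A_j/2)]=\sum_jE[\omega_jA_j]\le2\eta c .$$

Let $\bar A=\ell^{-1}\sum_j\gamma|A_j|$. Since $|x|\le1+x\tanh(x/2)$,

$$E\bar A\le1+16\eta^2c/\ell=1+\tfrac18\log\tau .$$

Hence $\bar A\le4+\frac12\log\tau$ with probability at least $3/4$. On this event, Jensen's inequality shows that any guess of $\omega$ has posterior probability at most

$$\prod_j\Big(1-\tfrac12e^{-\gamma|A_j|}\Big)\le\exp\Big(-\frac\ell2e^{-\bar A}\Big)\le\exp\Big(-\frac{\tau-1}{2e^4\sqrt\tau}\Big).$$

This is at most $1/4$ for $\tau\ge\tau_0$. The average failure probability is thus at least $9/16$, so some $\omega$ has the stated property. ■

**PROOF OF COROLLARY 1:** Rows $2,\dots,q$ of $O$ sum to zero, and an orthogonal transformation preserves the joint law of i.i.d. centered Gaussian processes. By Theorem 2,

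$$\sqrt c\,(\|\bar m-m\|,\Delta_2,\dots,\Delta_q)$$

converges in distribution to $q$ independent copies of $\|Z\|$.

For a tight centered Gaussian law, $x\mapsto P(\|Z\|\le x)$ is positive and log-concave on $(0,\infty)$ [3], and hence continuous there. Also $P(\|Z\|=0)=0$, because some $Z(t)$ is nondegenerate. Ties therefore have probability zero, and the first copy is the largest with probability $1/q$. ■
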